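\documentclass[10pt,conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mc}{\mathcal}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title{Reciprocity in Linear Deterministic and Gaussian Networks under Entanglement-Assisted Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raja, Prabhakaran and Viswanath proved that a linear deterministic network with multiple unicast flows and its reciprocal support the same rates under linear coding. We remove the restriction to linear codes by letting the nodes share an entangled state in advance. Channels and messages remain classical. In this setting every code can be turned into a code for the reciprocal network with the same length, the same rates and no larger error probability. Classical affine nodes remain classical and affine, so the linear theorem is a special case. We also compare the entanglement-assisted capacity regions of a Gaussian network and its reciprocal. For single-hop networks they agree within $0.8$ bit per flow per real signal dimension, for any number of users and any gains. For arbitrary topologies they agree within a factor that tends to one as all links become strong.
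\end{abstract}

\section{Introduction}\label{sec:intro}

A multiple unicast network $\mc N$ carries $n$ independent messages over a directed graph $(\mc V,\mc E)$. Message $k$ travels from a source $\mc S_k$ to a destination $\mc D_k\neq\mc S_k$. The graph may have cycles, and one node may act as source, relay and destination for several flows.

We study two models of the links. In the {\em Gaussian} model the signals lie in $\R^d$, and at time $t$ node $j$ receives
\begin{equation}\label{eq:gauss}
y_j[t]=\sum_i H_{ij}x_i[t]+z_j[t],
\end{equation}
where the noises $z_j[t]$ are independent standard Gaussian vectors. In the {\em linear deterministic} model \cite{ADT} the signals lie in $\F^q$ for a finite field $\F$, and
\begin{equation}\label{eq:ld}
y_j[t]=\sum_i G_{ij}x_i[t].
\end{equation}
In both models the gain matrix is zero unless $(i,j)\in\mc E$.

The {\em reciprocal} $\mc N'$ has every edge reversed, every gain matrix transposed, and $\mc S_k$ exchanged with $\mc D_k$. Raja, Prabhakaran and Viswanath \cite{RPV} proved that the reciprocal of a linearly solvable linear deterministic network is linearly solvable, extending a wireline result \cite{Riis}. The other positive results known to us are of two kinds:
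\begin{itemize}
\item exact or approximate reciprocity for special topologies, such as multiple access and broadcast channels \cite{JVG}, two-user interference channels with conferencing \cite{WT}, and relay networks with one source \cite{KRV}; and
\item reciprocity for special schemes, such as linear codes for sum-networks \cite{RD}, linear feedback codes \cite{BSW}, and integer-forcing \cite{HNS}.
\end{itemize}
Linearity cannot simply be deleted from the theorem of \cite{RPV}. Dougherty and Zeger \cite{DZ} constructed a solvable wireline network whose reciprocal is unsolvable over every alphabet.

We show that reciprocity returns when the class of codes is made larger. We allow the nodes to share an entangled state before the messages are chosen. Such a state cannot carry a message, and it does not raise the Shannon capacity of a classical point-to-point channel \cite{BSST}, although it can help in a network \cite{LALS}. We prove that {\em with shared entanglement, every linear deterministic network has exactly the same capacity region as its reciprocal, with no restriction on the code.} The result holds at each block length, and it contains the theorem of \cite{RPV}. We then prove approximate versions for Gaussian networks. We make no claim that the unassisted capacity regions coincide.

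The closest earlier technique is that of Kobayashi, Le Gall, Nishimura and R\"otteler \cite{KLNR}. To send quantum states forward through a wireline network, they run a classical nonlinear solution in superposition. They then erase the edge registers by Fourier measurements, whose outcomes travel backward along the edges. Lemma~\ref{lem:ld} below is their erasure step, adapted to broadcast and interference. Running a coherent protocol backward in time was used by Harrow and Shor \cite{HS} for two-party unitary gates, and writing a message into the phase of a shared state comes from dense coding \cite{BW}. Our contribution is to derive reciprocity of classical networks from these ideas, without loss in the error probability in the deterministic case, and in the presence of noise and power constraints in the Gaussian case.

Section~\ref{sec:ld} defines codes and states the main theorem, and Section~\ref{sec:proof} proves it. Section~\ref{sec:gauss} treats Gaussian networks, with the proof for general topologies left to the appendix. Section~\ref{sec:special} discusses special cases.

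\section{Main Results}\label{sec:main}

\subsection{Linear deterministic network}\label{sec:ld}

Message $k$ is uniform on $\F^{\ell_k}$. Over $T$ time steps its rate is $\ell_k\log|\F|/T$, with logarithms to base two. The {\em history} of a node consists of the messages it originates and the symbols it has sent and received so far. An entanglement-assisted code of length $T$, from now on simply a {\em code}, consists of the following.
\begin{itemize}
\item A separable Hilbert space $\mc H_j$ for each node $j$, and a unit vector $\psi\in\bigotimes_j\mc H_j$ that does not depend on the messages.
\item For each $j$, each $1\le t\le T$ and each history $h$ before time $t$, a measurement on $\mc H_j$ whose outcome is $x_j[t]$. It is given by operators $K_{j,t}(x|h)$ with $\sum_xK_{j,t}(x|h)^\dagger K_{j,t}(x|h)=I$.
\item For each $j$, a final measurement $K_{j,T+1}$ of the same form, whose outcome lists the estimates of the messages wanted at $j$.
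\end{itemize}
The space $\mc H_j$ may contain ancillas and may retain whatever the node would discard. The definition therefore covers all local quantum operations, as well as shared randomness.

A node is {\em classical} if $\mc H_j=\mathbb C$. Ordinary codes, linear or not, are those in which all nodes are classical. A node is {\em affine} if it is classical and everything it sends or outputs is an affine function of its messages and previously received symbols.

The {\em error} of a code is the probability that some estimate is wrong. The capacity region $\mc C^*(\mc N)$ is the set of nonnegative vectors $(R_1,\dots,R_n)$ for which there are codes with $T\to\infty$, error tending to zero, and rates at least $R_k-o(1)$. It is a closed set.

\begin{theorem}\label{thm:ld}
Suppose a linear deterministic network $\mc N$ has a code of length $T$ and error $\epsilon$. Then $\mc N'$ has a code with the same length, the same message sets and error at most $\epsilon$, in which every affine node of the given code is again affine. In particular,
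\[
\mc C^*(\mc N)=\mc C^*(\mc N').
\]
\end{theorem}

Since $(\mc N')'=\mc N$, the two networks have the same optimal error for every length and every choice of message sizes. They therefore also have the same zero-error rates and error exponents under entanglement assistance.

To recover the theorem of \cite{RPV}, start from a linear code with $\epsilon=0$. Theorem~\ref{thm:ld} gives an errorless code for $\mc N'$ in which all nodes are affine. Deleting all constant terms replaces its end-to-end map by the linear part of that map, which is still the identity.

\subsection{Reversing a code}\label{sec:proof}

The new code shares the state that results from running the old code on a superposition of all messages. It then uses $\mc N'$ to undo that run.

Fix a nontrivial additive character $\chi$ of $\F$. A register with basis $\{\ket y:y\in\F^\ell\}$ has the Fourier basis
\[
f_u=|\F|^{-\ell/2}\sum_y\chi(u\cdot y)\ket y,\qquad u\in\F^\ell .
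\]
Let each node keep its history in registers. Thus $\mc S_k$ holds a message register $W_k$, $\mc D_k$ holds an estimate register $\hat W_k$, and node $j$ holds $X_j[t]$ and $Y_j[t]$. Replace each measurement by the local isometry
\[
A_{j,t}:\ \ket h\otimes e\ \mapsto\ \sum_x\ket h\ket x\otimes K_{j,t}(x|h)e,
\]
and put $A_t=\bigotimes_jA_{j,t}$. Replace each use of the channel by the isometry
\[
V:\ \ket x\ \mapsto\ \ket x\otimes\bigotimes_j\Big|\sum_iG_{ij}x_i\Big\rangle,
\]
which reads the current registers $X_i$ and creates a register $Y_j$ at each node $j$. The {\em coherent run} of the code is
\begin{equation}\label{eq:U}
U=A_{T+1}VA_T\cdots VA_1 .
\end{equation}

The nodes can undo $A_t$ without communicating. Each applies a local operation that equals $A_{j,t}^\dagger$ on the range of $A_{j,t}$ and prepares a fixed state on the orthogonal complement. To undo $V$ they use the reciprocal network.

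\begin{lemma}\label{lem:ld}
There is a procedure using one time step of $\mc N'$ that turns $V\xi$ into $\xi$, for every joint state $\xi$ of the registers $X_i$ and any other registers.
\end{lemma}

\begin{proof}
Write $\xi=\sum_x\ket x\otimes\xi_x$. Each node $j$ measures $Y_j$ in the Fourier basis, obtains $u_j$, and discards the register. After normalization the term $\ket x\otimes\xi_x$ has acquired the phase
\[
\chi\Big(-\sum_{i,j}u_j\cdot G_{ij}x_i\Big)=\prod_i\chi(-v_i\cdot x_i),
\]
where $v_i=\sum_jG_{ij}^\top u_j$. Each node $j$ transmits $u_j$ in $\mc N'$. Node $i$ then receives $v_i$ and applies the phase $\chi(v_i\cdot x_i)$ to $X_i$.
\end{proof}

\noindent{\em Proof of Theorem~\ref{thm:ld}:}
We may assume $\epsilon<1$.

{\em Step 1: the shared state.}
For a message tuple $m=(m_k)$ put $\Psi_m=U(f_m\otimes\psi)$, where $f_m$ is a state of $W=(W_k)$. Measuring all history and estimate registers of $\Psi_0$ reproduces the distribution of a run of the given code. Let $\Pi$ be the projection onto the basis states with $\hat w=w$. Then $\|\Pi\Psi_0\|^2=1-\epsilon$. The new code shares the state
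\[
\Phi=\Pi\Psi_0/\sqrt{1-\epsilon}.
\]

{\em Step 2: encoding.}
In $\mc N'$ the node $\mc D_k$ has a message $m_k$. It applies the phase $\chi(m_k\cdot\hat w_k)$ to $\hat W_k$. Call the resulting joint state $\Phi_m$.

Let $Z_m$ be multiplication by $\chi(m\cdot w)$ on $W$. Since $\hat w=w$ on the support of $\Phi$, we have $\Phi_m=Z_m\Phi$. Since $U$ uses $W$ only as a control, we have $\Psi_m=Z_m\Psi_0$. Hence
\begin{equation}\label{eq:overlap}
\langle\Psi_m,\Phi_m\rangle=\langle\Psi_0,\Phi\rangle=\sqrt{1-\epsilon}.
\end{equation}

{\em Step 3: transmission and decoding.}
The nodes undo the factors of \eqref{eq:U} from left to right, using Lemma~\ref{lem:ld} for each $V$. This takes $T$ time steps of $\mc N'$. Each $\mc S_k$ then measures $W_k$ in the Fourier basis and outputs the result.

This step does not depend on $m$, so it amounts to a fixed measurement on the state it is given. Let $0\le M_m\le I$ be its operator for the output $m$. Given $\Psi_m$, the nodes would reach $f_m\otimes\psi$ and output $m$ with certainty. Thus $M_m\Psi_m=\Psi_m$, and so $M_m\ge\proj{\Psi_m}$. By \eqref{eq:overlap},
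\[
\langle\Phi_m,M_m\Phi_m\rangle\ge1-\epsilon\qquad\text{for every }m.
\]

{\em Step 4: affine nodes.}
Consider one affine node of the given code. In this step $w,\hat w,x,y$ denote only its own messages, estimates and signals, the last two stacked over time. They satisfy
\begin{equation}\label{eq:affine}
x=Fy+Cw+x^0,\qquad \hat w=Dy+Bw+\hat w^0,
\end{equation}
where $F$ is strictly block lower triangular. The node's share of $\Phi$ is supported on basis states obeying \eqref{eq:affine}, and we label these by $\ket{y,w}$. Let $m,\hat m,u,v$ be its messages, estimates, sent signals and received signals in the new code. We index $u$ and $v$ by the time step being undone.

When the node removes $X[t]$, the registers that determine $x[t]$ have not yet been measured. Its state is therefore in the range of the isometry it is undoing, and the same holds when it removes its estimates. So, for given $m,\hat m,u,v$, its operations in Steps 2 and 3 compose to the functional
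\[
\ket{y,w}\ \mapsto\ c\,\chi(m\cdot\hat w-u\cdot y+v\cdot x-\hat m\cdot w),
\]
where $c$ is the Fourier normalization. Substitute \eqref{eq:affine}. Up to a phase that does not depend on $(y,w)$, this functional is $\langle f_{(\alpha,\beta)}|$, where $\alpha$ and $\beta$ are defined by
\begin{equation}\label{eq:transposed}
\begin{aligned}
u&=F^\top v+D^\top m+\alpha,\\
\hat m&=C^\top v+B^\top m+\beta .
\end{aligned}
\end{equation}
The node may instead measure its share in the basis $\{f_{(\alpha,\beta)}\}$ at the outset and then follow \eqref{eq:transposed}. This rule is causal, because $u[t]$ involves $v[s]$ only for $s>t$, and those steps are undone earlier. It assigns the same functional to each transcript, so every transcript of the network keeps its probability.

Make this change at all affine nodes. The outcomes of their initial measurements are independent of the messages, so some joint outcome has conditional error at most $\epsilon$. Fix that outcome, and let the other nodes share the corresponding conditional state. Each affine node now holds no quantum system and follows the affine rule \eqref{eq:transposed}.
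\hfill$\Box$

\subsection{Gaussian network}\label{sec:gauss}

We turn to the model \eqref{eq:gauss}, with no loops and with $H_{ij}\ne0$ on every edge. Codes and $\mc C^*$ are defined as before, with messages in $\F_2^{\ell_k}$. Each code transmits from a finite constellation of its choice, and its operators depend measurably on the history. In both $\mc N$ and $\mc N'$, every node obeys the power constraint
\[
\mathbb E\sum_{t=1}^T|x_i[t]|^2\le dT .
\]

A network is {\em single-hop} if its nodes split into transmitters and receivers, and every edge and every flow goes from a transmitter to a receiver. Interference, X, multiple access and broadcast channels are examples. Put
\[
g(\nu)=(1+\nu)\log(1+\nu)-\nu\log\nu,
\]
and let $\gamma=g\big((\sqrt2-1)/2\big)=0.798\ldots$

\begin{theorem}\label{thm:hop}
Let $\mc N$ be a single-hop Gaussian network and let $R\in\mc C^*(\mc N)$. Then the vector with entries $\max(R_k-\gamma d,0)$ lies in $\mc C^*(\mc N')$.
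\end{theorem}

For general topologies, let $c_{ij}$ be the Shannon capacity of the link $y=H_{ij}x+z$ under $\mathbb E|x|^2\le d$. It depends only on the singular values of $H_{ij}$, so it is the same for the reversed link.

\begin{theorem}\label{thm:general}
Let $\mc N$ be any Gaussian network and let $R\in\mc C^*(\mc N)$. Then
\[
\frac{R}{1+\lambda}\in\mc C^*(\mc N'),\qquad\text{where }\ \lambda=\sum_{(i,j)\in\mc E}\frac{6d}{c_{ij}}.
\]
\end{theorem}

Both proofs use a noisy form of Lemma~\ref{lem:ld}. Consider a block of $L$ time steps. Signals then lie in $\R^N$ with $N=dL$, and $H_{ij}$ acts on each time step separately. Let $\varphi\in L^2(\R^N)$ be the square root of the standard Gaussian density. The channel isometry is now
\[
V:\ \ket x\ \mapsto\ \ket x\otimes\bigotimes_j\varphi\Big(\cdot-\sum_iH_{ij}x_i\Big),
\]
with $Y_j=L^2(\R^N)$. Measuring the position of $Y_j$ gives the output of \eqref{eq:gauss}. Steps 1 and 2 above therefore apply unchanged. By \eqref{eq:overlap}, the trace distance between $\Phi_m$ and $\Psi_m$ is $\sqrt\epsilon$.

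Write $\iota=\sqrt{-1}$. Let $\Delta_i$ be the local noise that applies the phase $e^{\iota z\cdot x_i/2}$ at node $i$, for an unknown standard Gaussian $z\in\R^N$. Both $V$ and $\Delta_i$ make sense whenever each basis state of a register at node $i$ carries a label $x_i\in\R^N$. The labels need not be distinct.

\begin{lemma}\label{lem:gauss}
There is a procedure using $L+\lceil L^{2/3}\rceil$ time steps of $\mc N'$ that turns $V\xi$ into $(\bigotimes_i\Delta_i)(\xi)$, up to a trace distance that tends to zero as $L\to\infty$, uniformly in $\xi$ and the labels. It obeys the power constraint on every input state.
\end{lemma}

\begin{proof}
The Fourier transform takes $\varphi(\cdot-a)$ to $e^{-\iota u\cdot a}\hat\varphi(u)$, where $|\hat\varphi|^2$ is the centered Gaussian density with covariance $I/4$. Each node $j$ transforms $Y_j$ and measures it. The outcomes $u_j$ are independent with this density, whatever $\xi$ is. The term of $\xi$ with labels $x$ acquires the phase $\prod_ie^{-\iota v_i\cdot x_i}$, where $v_i=\sum_jH_{ij}^\top u_j$.

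Node $j$ transmits $2u_j$. Node $i$ receives $r_i=2v_i+z_i$ and applies $e^{\iota r_i\cdot x_i/2}$. The net phase is $\prod_ie^{\iota z_i\cdot x_i/2}$, as required.

To meet the constraints on codes, node $j$ sends zero if $|2u_j|^2>d(L+L^{2/3})$. By Chebyshev's inequality this has probability $O(L^{-1/3})$. Otherwise it rounds each coordinate toward zero on a grid. It is silent for the last $\lceil L^{2/3}\rceil$ steps. The received signals are Gaussian given $u$, so for a fine enough grid these changes alter the joint law of $(u,r)$ by $o(1)$ in total variation. The final state given $(u,r)$ is unchanged.
\end{proof}

We use the following standard facts about the von Neumann entropy $S$ and the mutual information $I$.
\begin{itemize}
\item[(a)] $S$ is concave, and $S(A)\le S(AB)+S(B)$ \cite{Wilde}.
\item[(b)] Suppose a state on $L^2(\R^N)$ has mean squared position at most $aN$ and mean squared momentum at most $bN$. Then its entropy is at most $Ng(\sqrt{ab}-\frac12)$. Indeed, after rescaling, its mean photon number per mode is at most $\sqrt{ab}-\frac12$, and the thermal state maximizes entropy \cite{Holevo}.
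\item[(c)] If two finite-dimensional states of $MB$ are within trace distance $\eta$, their values of $S(M|B)$ differ by at most $2\eta\log\dim M+2$ \cite{Winter}.
\item[(d)] On a memoryless channel with classical input $M$ and finite-dimensional quantum output $B$, every rate below $I(M;B)$ is achievable (the Holevo--Schumacher--Westmoreland theorem). A decoder with error $\delta$ can be implemented so that it disturbs the state by $O(\sqrt\delta)$ on average (the gentle measurement lemma) \cite{Wilde}.
\end{itemize}

\noindent{\em Proof of Theorem~\ref{thm:hop}:}
Take codes for $R$ with length $T\to\infty$ and error at most $\epsilon$, where $0<\epsilon\to0$. A transmitter hears only noise, which it can generate for itself, and nobody hears a receiver. We may thus assume that each transmitter makes one measurement, with outcome $x_i\in\R^{dT}$, and that each receiver makes one measurement at the end. Then $U=A_2VA_1$, with $L=T$.

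Project $\psi$ onto a product of finite-dimensional local subspaces and normalize. Since the constellation is finite, for large enough subspaces the error is at most $2\epsilon$ and $\mathbb E|x_i|^2\le(1+\epsilon)dT$. Each transmitter's state below then stays in the finite-dimensional span of the vectors $\ket w\ket x\otimes K_{i,1}(x|w)e$, with $e$ in its subspace.

In $\mc N'$ the nodes share $\Phi$, encode $m$ as in Step 2, undo $A_2$, and apply Lemma~\ref{lem:gauss}. For each $m$, the result is within trace distance $\eta=\sqrt{2\epsilon}+o(1)$ of the {\em ideal state} $(\bigotimes_i\Delta_i)\big(A_1(f_m\otimes\psi)\big)$.

Let $m$ be uniform, fix a flow $k$, and put $i=\mc S_k$. Given $m_k$, the ideal state at node $i$ is $\Delta_i(\sigma_{m_k})$, where
\[
\sigma_{m_k}=A_{i,1}\big(\proj{f_{m_k}}\otimes\tau\big)A_{i,1}^\dagger .
\]
Here $\tau$ is the state of $\mc H_i$ and of the node's other message registers, and it does not depend on $m_k$. Each $\sigma_{m_k}$ has entropy $S(\tau)$, and their average $\bar\sigma$ has entropy $\ell_k+S(\tau)$. As $\Delta_i$ is a mixture of unitaries, concavity gives
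\begin{equation}\label{eq:avg}
S(\Delta_i(\bar\sigma))\ge\ell_k+S(\tau).
\end{equation}

The noise $\Delta_i$ can be realized by appending the function $\varphi_x(z)=\varphi(z)e^{\iota z\cdot x/2}$ to $\ket x$ and then discarding it. In $\sigma_{m_k}$ the register $X_i$ has the same distribution as in the forward code. The discarded system is therefore in the state $\omega=\mathbb E\proj{\varphi_{x_i}}$. Its mean squared position is $dT$, and its mean squared momentum is
\[
\tfrac14dT+\tfrac14\mathbb E|x_i|^2\le\tfrac14(2+\epsilon)dT .
\]
By (a) and (b),
\begin{equation}\label{eq:each}
S(\Delta_i(\sigma_{m_k}))\le S(\tau)+S(\omega)\le S(\tau)+(\gamma+o(1))dT .
\end{equation}
Subtract \eqref{eq:each} from \eqref{eq:avg} and apply (c). The mutual information between $m_k$ and the actual state at node $i$ is at least
\begin{equation}\label{eq:info}
(1-2\eta)\ell_k-(\gamma+o(1))dT-2 .
\end{equation}

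Now repeat this block many times with fresh copies of $\Phi$. Each flow uses an outer code, and adds to each of its symbols an independent uniform key shared by $\mc S_k$ and $\mc D_k$. The keys make the inputs of the other flows independent and uniform. Flow $k$ thus sees a memoryless channel, whose output is its key together with the state at $\mc S_k$, and whose mutual information is at least \eqref{eq:info}. By (d), all flows can approach these values simultaneously, with a node that wants several messages decoding them in turn. Dividing \eqref{eq:info} by $T+\lceil T^{2/3}\rceil$ and taking the limit proves the theorem.
\hfill$\Box$

\subsection{Some special cases}\label{sec:special}

\noindent{\em Wireline networks:}
The proof of Theorem~\ref{thm:ld} is unchanged if $\F$ is replaced by $\mathbb Z_r$, with $\chi(a)=e^{2\pi\iota a/r}$. It is also unchanged if the gains depend on $t$ and $\mc N'$ runs through them in reverse order. Take orthogonal links in an acyclic graph, each active once, in topological order. Errorless deterministic classical codes are then the usual network solutions over an alphabet of size $r$. Hence the reciprocal of the network of \cite{DZ} has an errorless entanglement-assisted solution, though it has no classical one. Entanglement cannot be dropped from this form of the theorem.

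\smallskip
\noindent{\em Multicast and sum-networks:}
Suppose the nodes want the blocks of $Qw$, for a fixed matrix $Q$. Let $\Pi$ project onto $\hat w=Qw$. Step 2 then gives $\Phi_m=Z_{Q^\top m}\Phi$, and the rest of the proof delivers $Q^\top m$ over $\mc N'$ with no larger error. The transpose of copying is addition. So with shared entanglement, multicast over a linear deterministic network is exactly as hard as computing a sum over its reciprocal. For reversal of linear wireline codes with such demands, see \cite{RD}.

\smallskip
\noindent{\em Shift and complex baseband networks:}
A physical medium has the same gain in both directions. For shift matrices, reversing the order of the coordinates at every node turns each gain into its transpose \cite{RPV}. Complex scalar gains are the case $d=2$ of \eqref{eq:gauss}. There transposition is complex conjugation, which the nodes undo by conjugating their signals. Our theorems therefore apply to the physical reciprocal in both cases. The gap in Theorem~\ref{thm:hop} is then below $1.6$ bits per flow.

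\smallskip
\noindent{\em High signal-to-noise ratio:}
Let $H_{ij}=\rho^{\alpha_{ij}/2}\bar H_{ij}$ on each edge, with fixed $\bar H_{ij}\neq0$ and $\alpha_{ij}>0$, and let $\rho\to\infty$. Then $\lambda=O(1/\log\rho)$.

Also, all rates are $O(\log\rho)$. To see this, consider the mutual information between message $k$ and everything held by $j=\mc D_k$. It starts at zero, and local operations do not increase it. Receiving $s+z$, with fresh noise $z$, increases it by at most $I(s;s+z)$. Fano's inequality and the power constraint give
\begin{equation}\label{eq:cut}
R_k\le\frac d2\log\Big(1+\Big(\sum_i\|H_{ij}\|\Big)^2\Big).
\end{equation}
The loss in Theorem~\ref{thm:general} is thus at most $\lambda R_k=O(1)$. Hence $\mc C^*(\mc N)$ and $\mc C^*(\mc N')$ stay within a bounded distance of each other, for every topology. In particular they have the same generalized degrees of freedom. This bound depends on the exponents $\alpha_{ij}$, and Theorem~\ref{thm:general} says little when some link is weak. We have not proved a gap independent of the gains beyond the single-hop case.

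\smallskip
\noindent{\em Multiple access and broadcast channels:}
Some gap is necessary in Theorem~\ref{thm:hop}. For $d=1$, the two-user multiple access channel with both gains $h$ achieves $\frac14\log(1+2h^2)$ per user. In the reciprocal broadcast channel, a receiver's error does not depend on the other receiver's noise, so we may take the two noises to be equal. The argument for \eqref{eq:cut}, applied to the two receivers together, gives $R_1+R_2\le\frac12\log(1+h^2)$. Letting $h\to\infty$ shows that $\gamma$ cannot be replaced by a constant below $1/4$.

\appendix

\noindent{\em Gaussian networks with relays:}
The signal of a relay may depend on several messages. The noise $\Delta_i$ at a relay therefore cannot be charged to a single flow, and we correct it as soon as it occurs. To do so we shift each signal by a lattice point held in superposition. This is a variant of the lattice states of Gottesman, Kitaev and Preskill \cite{GKP}.

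We need the Conway--Thompson theorem \cite[Ch.~II, Thm.~9.5]{MH}: in every dimension $N$ there is a lattice $\Lambda_0\subset\R^N$ equal to its dual, whose nonzero vectors have squared length at least $(1-o(1))N/(2\pi e)$. For large $N$ this is at least $N/18$.

\begin{lemma}\label{lem:lattice}
Fix $P_i\ge0$ for $i\in\mc V$, and let $L\to\infty$. There is an isometry $J$, which appends registers at the nodes in a state depending only on $x$, and a procedure on $\mc N'$, with the following properties.
\begin{itemize}
\item The procedure obeys the power constraint on every input state, and its number of time steps is at most
\[
L\Big(1+o(1)+\sum_{(i,j)\in\mc E}\frac{d\log(33+20\sqrt{P_i})}{c_{ij}}\Big).
\]
\item Suppose that measuring $x$ in $\xi$ gives $|x_i|^2\le NP_i$ for all $i$ with probability at least $1-\delta$. Then the procedure turns $JV\xi$ into $\xi$, up to trace distance $2\sqrt\delta+o(1)$, uniformly in $\xi$.
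\end{itemize}
\end{lemma}

\begin{proof}
{\em The lattices.}
Put $\Gamma=14\Lambda_0$ and $\Lambda=(\pi/7)\Lambda_0$, so that $\Lambda$ is $2\pi$ times the dual of $\Gamma$. The minimum distance of $\Gamma$ exceeds $3.2\sqrt N$, and that of $\Lambda$ exceeds $0.1\sqrt N$. Let $\Omega$ be the Voronoi cell of $\Gamma$. Its interior contains the ball of radius $1.6\sqrt N$ about the origin. The functions
\[
e_a(\theta)=|\Omega|^{-1/2}e^{-\iota a\cdot\theta},\qquad a\in\Lambda,
\]
form an orthonormal basis of $L^2(\Omega)$. Let $\Lambda_i$ be the set of $a\in\Lambda$ with $|a|\le(\sqrt{P_i}+1.6)\sqrt N$. Balls of radius $0.05\sqrt N$ about its points are disjoint, so comparing volumes gives
\begin{equation}\label{eq:count}
|\Lambda_i|\le(33+20\sqrt{P_i})^N .
\end{equation}

{\em The protecting states.}
Fix a smooth real function $b_0$ supported in $[-1,1]$, with $\|b_0\|_2=1$ and $\kappa=\|b_0'\|_2<1.6$. Such a function is obtained by smoothing $\cos(\pi\theta/2)$ on $[-1,1]$, whose derivative has norm $\pi/2$. For $x\in\R^N$ define
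\[
b(\theta)=\prod_{l=1}^Nb_0(\theta_l),\qquad\zeta_x(\theta)=b(\theta)e^{\iota x\cdot\theta}.
\]
The support of $b$ lies in the ball of radius $\sqrt N$, so $\zeta_x$ is a unit vector of $L^2(\Omega)$.

Multiplying the coefficient of each $e_a$ by $e^{\iota s\cdot a}$ translates a function by $s$ modulo $\Gamma$. If $|s|\le0.6\sqrt N$, the translated support of $b$ stays inside $\Omega$. Multiplying the coefficients by $e^{\iota s\cdot(x+a)}$ then maps
\begin{equation}\label{eq:shift}
\zeta_x\ \mapsto\ e^{\iota s\cdot x}\zeta_x(\theta-s)=b(\theta-s)e^{\iota x\cdot\theta}.
\end{equation}

Next we truncate $\zeta_x$. Integration by parts gives
\[
|x+a|^2\langle e_a,\zeta_x\rangle=\langle e_a,-(\nabla^2b)e^{\iota x\cdot\theta}\rangle .
\]
Let $a$ have the distribution $|\langle e_a,\zeta_x\rangle|^2$. By Parseval's identity, $|x+a|^2$ has mean $\|\nabla b\|^2=N\kappa^2$ and second moment
\[
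\|\nabla^2b\|^2=N\|b_0''\|^2+N(N-1)\kappa^4 .
\]
Its variance is $O(N)$, so $|x+a|\le1.6\sqrt N$ with probability $1-O(1/N)$, uniformly in $x$.

For $|x|^2\le NP_i$, let $\zeta^i_x$ be the normalized projection of $\zeta_x$ onto the span of $\{e_a:a\in\Lambda_i\}$. We have just shown that $\|\zeta^i_x-\zeta_x\|=O(N^{-1/2})$. For all other $x$ put $\zeta^i_x=e_0$.

{\em The isometry.}
For each $i$, $J$ appends the state $\zeta^i_{x_i}$ at node $i$. It then copies the index $a_i$, in the basis $\{e_a\}$, into a new register at every node $j$ with $(i,j)\in\mc E$.

{\em The procedure.}
Write $\xi=\sum_x\ket x\otimes\xi_x$, and put
\[
\xi'=\sum_x\ket x\otimes\xi_x\otimes\bigotimes_i\zeta^i_{x_i}.
\]
Starting from $JV\xi$, the nodes take four steps.
\begin{enumerate}
\item Each node $j$ translates $Y_j$ by $\sum_iH_{ij}a_i$, controlled by its copies of the $a_i$.
\item For each edge $(i,j)$ in turn, node $j$ measures its copy of $a_i$ in the Fourier basis of a cyclic group of order $|\Lambda_i|$. It sends the outcome to $i$ over the reversed link, while all other nodes are silent. Node $i$ cancels the resulting phase, which is a function of $a_i$ and the outcome.
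\item The nodes apply Lemma~\ref{lem:gauss} with the labels $x_i+a_i$.
\item Each node $i$ regards its register $a_i$ as a subspace of $L^2(\Omega)$. It multiplies by $e^{-\iota x_i\cdot\theta}$, controlled by $X_i$, and discards that register.
\end{enumerate}
In step 2 we use point-to-point codes of rate $c_{ij}-o(1)$ and maximal error $o(1)$, all of whose codewords obey the power constraint. The bound on the number of time steps follows from \eqref{eq:count} and Lemma~\ref{lem:gauss}.

Unless a transmission in step 2 fails, the state after that step is $V\xi'$ for the labels $x_i+a_i$. Up to $o(1)$, step 3 therefore leaves $\xi'$ multiplied by the phases $e^{\iota s_i\cdot(x_i+a_i)}$, where the $2s_i$ are standard Gaussian. With probability $1-o(1)$, all $|s_i|\le0.6\sqrt N$.

Replacing each $\zeta^i_{x_i}$ in $\xi'$ by $\zeta_{x_i}$ changes $\xi'$ by at most $2\sqrt\delta+o(1)$ in norm. After this replacement, \eqref{eq:shift} shows that the multiplication in step 4 yields
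\[
\xi\otimes\bigotimes_ib(\cdot-s_i).
\]
This is a product state, so discarding the last factors leaves $\xi$.
\end{proof}

\noindent{\em Proof of Theorem~\ref{thm:general}:}
Fix a small $\epsilon>0$ and a code for $\mc N$ with length $T\ge1/\epsilon$, error at most $\epsilon$, and $\ell_k/T\ge R_k-\epsilon$. Put $P_{i,t}=1+\mathbb E|x_i[t]|^2/d$. For each $i$, the average of $P_{i,t}$ over $t$ is at most $2$.

We first stack $L$ copies of the code, as in \cite{KEM}, and let $L\to\infty$ with $T$ fixed. The stacked code has $T$ rounds, and round $t$ performs step $t$ of every copy. Flow $k$ uses an outer code of length $L$ over the alphabet $\F_2^{\ell_k}$, with minimum distance greater than $4\epsilon L$. A Hamming ball of radius $4\epsilon L$ has at most $2^{L+4\epsilon L\ell_k}$ points. A greedy choice thus gives an outer code carrying at least
\[
(1-4\epsilon)\ell_kL-L-1
\]
bits. Each symbol is masked by an independent uniform key shared by $\mc S_k$ and $\mc D_k$. The $L$ copies are then independent runs of the original code on uniform messages.

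By the law of large numbers, with probability $1-o(1)$ at most $2\epsilon L$ copies fail. The stacked code therefore has error $o(1)$. Likewise, with probability $1-o(1)$, the block sent by node $i$ in round $t$ has squared norm at most $NP_{i,t}$ for all $i$ and $t$.

Let $J_t$ be the isometry of Lemma~\ref{lem:lattice} for the numbers $P_{i,t}$. In place of \eqref{eq:U}, define the coherent run of the stacked code by
\[
U=A_{T+1}(J_TV)A_T\cdots(J_1V)A_1 .
\]
Both $J_t$ and all later factors use the registers $X_i[t]$ only as controls, and no later factor touches the registers that $J_t$ creates. The $J_t$ therefore leave the joint distribution of messages, signals and estimates unchanged. Steps 1 and 2 of Section~\ref{sec:proof} apply to this $U$, and give states $\Phi_m$ within trace distance $o(1)$ of $\Psi_m=U(f_m\otimes\psi)$.

The nodes now undo $U$, treating each $A_t$ locally and each $J_tV$ by Lemma~\ref{lem:lattice}. In the run on $f_m\otimes\psi$ the signals have the same distribution for every $m$, so the lemma applies in each round with $\delta=o(1)$. Trace distance does not increase under these operations, and the number of rounds is fixed. The final state is thus within $o(1)$ of $f_m\otimes\psi$, and Fourier measurements of the $W_k$ return $m$ with probability $1-o(1)$.

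The function $\log(33+20\sqrt P)$ is increasing and concave in $P$, and its value at $P=2$ is less than $6$. By Jensen's inequality the new code takes at most $LT(1+\lambda+o(1))$ time steps. Flow $k$ therefore achieves a rate of at least
\[
\frac{(1-4\epsilon)(R_k-\epsilon)-\epsilon}{1+\lambda}
\]
in $\mc N'$. Letting $\epsilon\to0$ completes the proof.
\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{ADT} A.~S. Avestimehr, S.~N. Diggavi and D.~N.~C. Tse, ``Wireless network information flow: a deterministic approach,'' {\em IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{RPV} A.~Raja, V.~M. Prabhakaran and P.~Viswanath, ``Reciprocity in linear deterministic networks under linear coding,'' arXiv:0907.1432.

\bibitem{Riis} S.~Riis, ``Reversible and irreversible information networks,'' {\em IEEE Trans. Inf. Theory}, vol.~53, 2007.

\bibitem{JVG} N.~Jindal, S.~Vishwanath and A.~Goldsmith, ``On the duality of Gaussian multiple-access and broadcast channels,'' {\em IEEE Trans. Inf. Theory}, vol.~50, 2004.

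\bibitem{WT} I-H. Wang and D.~N.~C. Tse, ``Interference mitigation through limited transmitter cooperation,'' arXiv:1004.5421.

\bibitem{KRV} S.~Kannan, A.~Raja and P.~Viswanath, ``Approximately optimal wireless broadcasting,'' arXiv:1011.2835.

\bibitem{RD} B.~K. Rai and B.~K. Dey, ``On network coding for sum-networks,'' arXiv:0906.0695.

\bibitem{BSW} S.~Belhadj Amor, Y.~Steinberg and M.~Wigger, ``MIMO MAC-BC duality with linear-feedback coding schemes,'' arXiv:1404.2584.

\bibitem{HNS} W.~He, B.~Nazer and S.~Shamai, ``Uplink-downlink duality for integer-forcing,'' arXiv:1608.03351.

\bibitem{DZ} R.~Dougherty and K.~Zeger, ``Nonreversibility and equivalent constructions of multiple-unicast networks,'' {\em IEEE Trans. Inf. Theory}, vol.~52, pp.~5067--5077, 2006.

\bibitem{BSST} C.~H. Bennett, P.~W. Shor, J.~A. Smolin and A.~V. Thapliyal, ``Entanglement-assisted classical capacity of noisy quantum channels,'' {\em Phys. Rev. Lett.}, vol.~83, 1999.

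\bibitem{LALS} F.~Leditzky, M.~A. Alhejji, J.~Levin and G.~Smith, ``Playing games with multiple access channels,'' {\em Nature Commun.}, vol.~11, 2020.

\bibitem{KLNR} H.~Kobayashi, F.~Le Gall, H.~Nishimura and M.~R\"otteler, ``Constructing quantum network coding schemes from classical nonlinear protocols,'' arXiv:1012.4583.

\bibitem{HS} A.~W. Harrow and P.~W. Shor, ``Time reversal and exchange symmetries of unitary gate capacities,'' arXiv:quant-ph/0511219.

\bibitem{BW} C.~H. Bennett and S.~J. Wiesner, ``Communication via one- and two-particle operators on Einstein-Podolsky-Rosen states,'' {\em Phys. Rev. Lett.}, vol.~69, 1992.

\bibitem{Wilde} M.~M. Wilde, {\em Quantum Information Theory}, 2nd ed. Cambridge University Press, 2017.

\bibitem{Holevo} A.~S. Holevo, {\em Quantum Systems, Channels, Information}. De Gruyter, 2012.

\bibitem{Winter} A.~Winter, ``Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints,'' {\em Commun. Math. Phys.}, vol.~347, 2016.

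\bibitem{GKP} D.~Gottesman, A.~Kitaev and J.~Preskill, ``Encoding a qubit in an oscillator,'' {\em Phys. Rev. A}, vol.~64, 2001.

\bibitem{MH} J.~Milnor and D.~Husemoller, {\em Symmetric Bilinear Forms}. Springer, 1973.

\bibitem{KEM} R.~Koetter, M.~Effros and M.~M\'edard, ``A theory of network equivalence, Parts I and II,'' arXiv:1007.1033.

\end{thebibliography}

\end{document}
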